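\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Secrecy Penalty of the Single-Antenna MAC\\ for Arbitrary Nonzero Channel Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum Secure Degrees-of-Freedom (S-DoF) $\eta$ of the $K$-user Gaussian Multiple-Access-Channel (MAC) with an eavesdropper is known for almost all channel gains. We determine the secrecy penalty $1-\eta$ for every $K$ and every choice of fixed, known, nonzero real gains, up to a polylogarithmic factor. Let $a_k$ be the ratio of the two gains of user $k$, and let $D$ be the largest number of cross ratios $a_i/a_j$ whose subset sums are all distinct. Then $1-\eta$ equals $1/D$ up to a factor polylogarithmic in $D$, with absolute constants. If the $a_k$ are distinct, the penalty is at most $6/\log K$, and some distinct integer ratios give a penalty of $(\log K)^{-1-o(1)}$. If the gains are positive $B$-bit integers, the penalty is at least $1/(K\min\{K,B\})$ up to a factor polylogarithmic in $K$. Uniformly random gains attain this bound, up to such a factor and with high probability, when $B\ge4\log K$. The converse holds for all codes. It rests on a new coupling of many copies of the transmitted signals.
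\end{abstract}

\section{Introduction}
Wyner's wiretap channel \cite{wyner} showed that noise can keep a message secret. Its multiple-access version was formulated by Tekin and Yener \cite{ty}. With single antennas, Gaussian codebooks give zero S-DoF on this channel, while structured codes do better. He and Yener \cite{hy} obtained a positive S-DoF for every fully connected two-user channel that is neither degraded nor reversely degraded. Bagherikaram, Motahari and Khandani \cite{bmk} used real alignment \cite{mot} to achieve $\frac{K-1}{K}$ with $K$ users for almost all gains. In \cite{bmk2} they gave a multi-layer scheme for the exceptional gains. Xie and Ulukus \cite{xu,xu2} then proved that the optimal value is $1-\frac{1}{K^2-K+1}$ for almost all gains. Finite-SNR rates are studied in \cite{bsp}, and the effect of the link strengths for two users in \cite{fw}.

These results say that secrecy costs almost nothing when there are many users. However, the gains they exclude are dense, and they include every channel with gains of finite precision. The converse of \cite{xu} depends on the gains only through additive constants. It therefore cannot tell whether a given exceptional channel has a penalty $1-\eta$ of order $1/K^2$, $1/K$ or $1$. For interference channels, the loss at rational gains was discovered in \cite{eo}, and entropy formulas for the DoF were developed in \cite{wsv,sb}. Such formulas involve an optimization over all input distributions and do not display the size of the loss.

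In this work we show that one combinatorial parameter governs the penalty of every channel with nonzero real gains. The scheme of \cite{bmk} is built on the \emph{rational dimension} of the ratios $a_k$. The right parameter turns out to be the \emph{additive dimension} $D$ of the cross ratios $a_i/a_j$, which counts only relations with coefficients $0,\pm1$. We prove that
\[
1-\eta=D^{-1+o(1)}\qquad(D\to\infty),
\]
uniformly over $K$ and the gains. The following table lists some consequences as $K\to\infty$. Its first row is the result of \cite{xu}.
\begin{center}
\begin{tabular}{l|l}
Channel gains & Penalty $1-\eta$\\ \hline
almost all real gains & $1/(K^2-K+1)$\\
random $B$-bit integers, $B\ge 4\log K$ (with high probability) & $(K\min\{K,B\})^{-1+o(1)}$\\
$a_k=k$ & $K^{-1+o(1)}$\\
worst case over distinct $a_1,\dots,a_K$ & $(\log K)^{-1+o(1)}$
\end{tabular}
\end{center}
Thus secrecy is asymptotically free on every sequence of channels whose number of distinct ratios grows. The generic $1/K^2$ law, on the other hand, needs about $K$ bits of precision in the gains. With $O(\log K)$-bit integer gains, no code improves on the penalty $1/K$ of \cite{bmk} by more than a polylogarithmic factor.

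The main contribution is the converse. To our knowledge, it is the first for this channel whose order in $K$ depends on the arithmetic of the gains.

Section II fixes the model and defines the additive dimension. Section III states and proves the results, and Section IV concludes. Two lemmas are proved in the Appendix.

\section{Preliminaries}
Let $\mathcal K=\{1,\dots,K\}$. The intended receiver and the eavesdropper observe
\[
Y=\sum_{k\in\mathcal K}h_kX_k+N_1,\qquad Z=\sum_{k\in\mathcal K}h_{k,e}X_k+N_2 .
\]
The gains are fixed, real, nonzero and known to all nodes. The noises are independent standard Gaussians. The messages $W=(W_1,\dots,W_K)$ are independent and uniform, with rates $R_k$. User $k$ maps $W_k$ and its private randomness to $X_k^n$, with $E\|X_k^n\|^2\le nP$. The rates are achievable if the error probability and $\frac1nI(W;Z^n)$ both tend to zero as $n\to\infty$.

Let $C(P)$ be the supremum of the achievable sum rates. We write $\eta$ for either the lower or the upper limit of $C(P)/(\frac12\log P)$ as $P\to\infty$. Every bound below holds for both. Logarithms are to base $2$.

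Absorbing $h_{k,e}$ into $X_k$ changes the power constraints by constant factors and gives
\begin{equation}\label{model}
Y=\sum_{k}a_kX_k+N_1,\qquad Z=\sum_kX_k+N_2,\qquad a_k=\frac{h_k}{h_{k,e}} .
\end{equation}
We use this form from now on. The next notion is standard in additive combinatorics \cite{tv}.

\begin{defi}(\emph{Additive Dimension})
A finite set of reals is \emph{dissociated} if its subset sums are all distinct. The additive dimension $\dim\Theta$ of a finite set $\Theta$ is the largest size of a dissociated subset. For the channel (\ref{model}) we put
\[
\mathcal R=\{a_i/a_j:\ i,j\in\mathcal K\},\qquad D=\dim\mathcal R .
\]
\end{defi}

We have $1\le D\le K^2-K+1$, and the upper value is attained for almost all gains. Three facts will be used.
\begin{itemize}
\item[(F1)] The dimension is monotone under inclusion and invariant under nonzero scaling. In particular, $\dim\{a_1,\dots,a_K\}\le D$.
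\item[(F2)] Every element of $\Theta$ is a $\{0,\pm1\}$-combination of any maximal dissociated subset. Otherwise it could be added to that subset.
\item[(F3)] If $\Theta\subset\{\lambda,2\lambda,\dots,T\lambda\}$ has dimension $d$, then $2^d\le dT+1$. Hence $d=O(\log 2T)$.
\end{itemize}

For $q\in\mathbb Z^K$ and $\Delta=(\Delta_1,\dots,\Delta_K)\in(\mathbb Z^n)^K$, we call $q\cdot\Delta=\sum_kq_k\Delta_k\in\mathbb Z^n$ a \emph{form} in $\Delta$. Floors of vectors are taken coordinatewise. The letters $c,c_0,c_1$ denote positive absolute constants.

\section{Secrecy Penalty of the Single-Antenna MAC}
We begin with an achievability bound that needs no Diophantine condition on the gains. It is a secrecy counterpart of the entropy-ratio bounds of \cite{wsv,sb}.

\begin{thm}\label{single}
Let $(V_k,X_k)$, $k\in\mathcal K$, be independent pairs taking finitely many values, with $X_k$ real. Put $V=(V_k)_k$, $Y_0=\sum_ka_kX_k$ and $Z_0=\sum_kX_k$. If $H(Y_0)>0$, then
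\[
1-\eta\le\frac{H(Y_0|V)+I(V;Z_0)}{H(Y_0)} .
\]
\end{thm}

\begin{IEEEproof}
We use the following random binning bound, which is the sum rate stated in \cite{bmk,bmk2}. A proof is included in Appendix A.

\begin{lem}\label{bin}
If the pairs $(V_k,X_k)$ are independent, take finitely many values, and satisfy $X_k^2\le h_{k,e}^2P$, then $C(P)\ge I(V;Y)-I(V;Z)$.
\end{lem}

\subsubsection{Encoding}
Fix $\epsilon\in(0,1)$ and let
\[
L=\Big\lfloor\frac{(1-\epsilon)\frac12\log P}{H(Y_0)+\epsilon}\Big\rfloor .
\]
Take $L$ independent copies $(V_{k,l},X_{k,l})$ of the given pairs. For a fixed $u\in[0,1]^L$, user $k$ sends $A\sum_lu_lX_{k,l}$. Here $A=\kappa\sqrt P/L$, and $\kappa>0$ is a constant small enough to meet the amplitude constraints of Lemma \ref{bin}. Then $Y=A\,u\cdot Y_0^L+N_1$ and $Z=A\,u\cdot Z_0^L+N_2$.

\subsubsection{Decoding and Error Probability}
There is a typical set $\mathcal T$ for $Y_0^L$ with probability $1-o(1)$ and size at most $P^{(1-\epsilon)/2}$. The receiver picks the $y\in\mathcal T$ for which $A\,u\cdot y$ is nearest to $Y$.

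Let $\delta$ be the least distance between two values of $Y_0$, and draw $u$ uniformly. Two sequences $y\ne y'$ differ by at least $\delta$ in some coordinate, so
\[
\Pr\{A|u\cdot(y-y')|\le2\log P\}\le\frac{4\log P}{A\delta}.
\]
The average error probability is therefore at most
\[
\Pr\{Y_0^L\notin\mathcal T\}+\Pr\{|N_1|>\log P\}+\frac{4|\mathcal T|\log P}{A\delta},
\]
which tends to zero as $P\to\infty$. For each $P$, fix a $u$ that does at least as well as the average.

\subsubsection{S-DoF Calculation}
Fano's inequality gives $H(Y_0^L|Y)=o(L)$, so $I(V^L;Y)\ge LI(V;Y_0)-o(L)$. Data processing gives $I(V^L;Z)\le LI(V;Z_0)$. Applying Lemma \ref{bin} and letting $\epsilon\to0$, we get $\eta\ge(I(V;Y_0)-I(V;Z_0))/H(Y_0)$, as claimed.
\end{IEEEproof}

The next theorem is our main result. Put $\Lambda(D)=D\log(D+3)\log\log(D+3)$.

\begin{thm}\label{main}
There is an absolute constant $c>0$ such that, for every $K$ and all nonzero real gains,
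\[
\frac{c}{\Lambda(D)}\le1-\eta\le\frac{2\log D+2}{D}.
\]
\end{thm}

\begin{IEEEproof}
\setcounter{subsubsection}{0}
\subsubsection{Achievability}
We use the alignment pattern of \cite{xu}, restricted to a dissociated set of cross ratios. Let $\{a_{i_t}/a_{j_t}:1\le t\le D\}$ be dissociated, and let $\mathcal J=\{j_1,\dots,j_D\}$. Take fair bits $v_1,\dots,v_D$. Take jamming symbols $G_j$ uniform on $\{1,\dots,D\}$ for $j\in\mathcal J$, and set $G_j=0$ otherwise. All these variables are independent. Put
\[
V_k=(v_t:i_t=k),\qquad X_k=\frac{G_k}{a_k}+\sum_{t:\,i_t=k}\frac{v_t}{a_{j_t}} .
\]
Then
\[
Y_0=\sum_{j}G_j+\sum_t\frac{a_{i_t}}{a_{j_t}}v_t,\qquad
Z_0=\sum_{j\in\mathcal J}\frac1{a_j}\Big(G_j+\sum_{t:\,j_t=j}v_t\Big).
\]
Dissociativity gives $H(Y_0)\ge H(Y_0|G)=D$. The sum $\sum_jG_j$ takes at most $D^2$ values, so $H(Y_0|V)\le2\log D$.

Let $n_j$ be the number of $t$ with $j_t=j$. The $j$th bracket in $Z_0$ takes at most $D+n_j$ values. Given $V$, the brackets are independent and each has entropy $\log D$. Hence
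\[
I(V;Z_0)\le\sum_j\log(1+n_j/D)\le\log e<2 .
\]
Theorem \ref{single} now gives the upper bound on $1-\eta$. The remaining steps prove the converse.

\subsubsection{Discretization}
Fix $P\ge1$ and a sequence of codes achieving the sum rate $R$, and take $n$ large. In the rest of this proof, $O(n)$ denotes a term bounded by $n$ times a constant that depends only on $K$ and the gains. Define
\[
U_k=\lfloor a_kX_k^n\rfloor,\qquad \bar Y=\sum_kU_k,\qquad \bar Z=\Big\lfloor\sum_kU_k/a_k\Big\rfloor,\qquad b=H(\bar Y|W).
\]
The pairs $(W_k,U_k)$ are independent and have finite entropy.

The coordinates of $Y^n-\bar Y$ have bounded second moments, so $I(W;Y^n|\bar Y)\le h(Y^n-\bar Y)-h(N_1^n)=O(n)$. The integer vector $\bar Z-\lfloor Z^n\rfloor$ also has bounded second moments, so its entropy is $O(n)$. Reliability, secrecy and the power constraint therefore give
\begin{equation}\label{disc}
nR\le H(\bar Y)-b+O(n),\qquad I(W;\bar Z)=O(n),\qquad H(\bar Y)\le\frac n2\log P+O(n).
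\end{equation}
We will prove that
\begin{equation}\label{goal}
H(\bar Y)\le c_1\Lambda(D)\,b+O(n),
\end{equation}
with $c_1\ge1$. Together with (\ref{disc}), this gives $R\le\big(1-\frac1{c_1\Lambda(D)}\big)\frac12\log P+O(1)$, which is the converse.

\subsubsection{Decomposition of the Gains}
Let $M=2^L$ satisfy $2D\le M<4D$. Apply (F1) and (F2) to $\{a_1,\dots,a_K\}$ and separate the two signs. This yields sets $\sigma_s\subseteq\mathcal K$, some possibly empty, and numbers $\alpha_s\in\{\pm a_1,\dots,\pm a_K\}$, for $1\le s\le M$, such that $a_k=\sum_{s:\,k\in\sigma_s}\alpha_s$. Therefore
\begin{equation}\label{dec}
\bar Y=\sum_{s=1}^M\alpha_s\sum_{k\in\sigma_s}\frac{U_k}{a_k}.
\end{equation}
Let $\{\theta_1,\dots,\theta_D\}\subseteq\mathcal R$ be dissociated. By (F2),
\[
\frac{\alpha_s}{a_k}=\sum_{g=1}^De_{sgk}\,\theta_g,\qquad e_{sgk}\in\{0,\pm1\}.
\]
Let $\gamma_{sg}\in\{0,\pm1\}^K$ have $k$th entry $e_{sgk}$ for $k\in\sigma_s$ and zero elsewhere. Define $\gamma'_{sg}$ in the same way with the complement $\sigma_s^c$. Let $\Gamma$ be the set of all these vectors, so that $|\Gamma|\le2MD\le M^2$.

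The plan is to replace each inner sum in (\ref{dec}) by a simulated observation of the eavesdropper, which says little about $W$. The resulting error involves $MD$ forms. Paying about $b$ for each of them would give a bound of order $D^2$. The next two steps reduce the number of payments to order $M+D$.

\subsubsection{Resampling}
Write $U=(U_1,\dots,U_K)$. Let $\widetilde U$ be a conditionally independent copy of $U$ given $(W,\bar Y)$, and put $\Delta=\widetilde U-U$. Then $\sum_k\Delta_k=0$ and
\begin{equation}\label{hd}
H(\Delta|W,U)=H(U|W,\bar Y)=H(U|W)-b .
\end{equation}
The forms in $\Delta$ have small entropy even when the messages are not known.

\begin{lem}\label{res}
For every positive integer $Q$ and every $q\in\mathbb Z^K$ with $\|q\|_\infty\le Q$, we have $H(q\cdot\Delta)\le b\lceil\log(2Q+1)\rceil$.
\end{lem}

\emph{Proof of Lemma \ref{res}:}
For $\sigma\subseteq\mathcal K$, let $\Psi_\sigma=(W_k,U_k,\widetilde U_k)_{k\in\sigma}$. Since $(W,\widetilde U)$ has the law of $(W,U)$, we have $H(\Psi_\sigma)\le H(W_\sigma)+2H(U_\sigma|W_\sigma)$. The users are independent, so
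\[
H(\Psi_\sigma)+H(\Psi_{\sigma^c})\le H(W)+2H(U|W)=H(\Psi_{\mathcal K})+b ,
\]
where the equality follows from (\ref{hd}). Thus $I(\Psi_\sigma;\Psi_{\sigma^c})\le b$. The variable $\sum_{k\in\sigma}\Delta_k=-\sum_{k\notin\sigma}\Delta_k$ is a function of $\Psi_\sigma$ and also of $\Psi_{\sigma^c}$. Its entropy is therefore at most $b$.

Adding $Q$ to every entry of $q$ does not change $q\cdot\Delta$. Expand the new entries in binary, as is usual for sums of dilates \cite{bukh}. This expresses $q\cdot\Delta$ through $\lceil\log(2Q+1)\rceil$ subset sums, and the lemma follows.

\subsubsection{Coupling}
The key step is the following lemma, proved in Appendix B. It makes $M$ copies of $\Delta$ mildly dependent, in such a way that a sum of $M$ forms costs about as much as one form.

\begin{lem}\label{coup}
Let $M=2^L$ with $L\ge1$. Let $\Gamma\subseteq\{0,\pm1\}^K$ have at most $M^2$ elements, and put $Q=4M^4(L+1)!$ and $\beta_0=2MQ$. Let $(F,\Delta)$ be discrete with finite entropy, where $\Delta\in(\mathbb Z^n)^K$. Suppose that $\beta\ge\beta_0$ and that $H(q\cdot\Delta)\le\beta$ whenever $\|q\|_\infty\le Q$. Then there are $\Delta^1,\dots,\Delta^M$ and $S$, jointly distributed with $F$, such that
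\begin{itemize}
\item[(a)] each $(F,\Delta^s)$ has the law of $(F,\Delta)$;
\item[(b)] $H(\Delta^1,\dots,\Delta^M|F)\ge MH(\Delta|F)-c_0M\beta$;
\item[(c)] $H(S)\le c_0M\beta$, and $H\big(\sum_s\gamma_s\cdot\Delta^s\,\big|\,S\big)\le c_0\beta$ for all $\gamma_1,\dots,\gamma_M\in\Gamma$.
\end{itemize}
The constant $c_0$ is absolute.
\end{lem}

By Lemma \ref{res}, we may apply it with
\[
F=(W,U),\qquad\beta=\beta_0+b\lceil\log(2Q+1)\rceil .
\]
Put $U^s=U+\Delta^s$. By (a), each $(W,U^s)$ has the law of $(W,U)$. Also $H(U^1,\dots,U^M|W)\ge H(\Delta^1,\dots,\Delta^M|F)$. Hence (b) and (\ref{hd}) give
\begin{equation}\label{tc}
\sum_sH(U^s|W)-H(U^1,\dots,U^M|W)\le(c_0+1)M\beta .
\end{equation}

\subsubsection{Equivocation Calculation}
Take an independent copy of the whole system $(W,U,\Delta^1,\dots,\Delta^M,S)$ and mark its variables with primes. Define
\[
Z_s=\sum_{k\in\sigma_s}\frac{U^s_k}{a_k}+\sum_{k\notin\sigma_s}\frac{U'^s_k}{a_k},\qquad
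\mathbf Z=(\lfloor Z_1\rfloor,\dots,\lfloor Z_M\rfloor).
\]
Fix $s$. The pairs $(W_k,U_k^s)$ for $k\in\sigma_s$ and $(W'_k,U'^s_k)$ for $k\notin\sigma_s$ together have the law of $(W,U)$. The unused messages are independent of them. Hence
\[
I(W,W';\lfloor Z_s\rfloor)=I(W;\bar Z)=O(n).
\]

The left side of (\ref{tc}) is the conditional divergence between a joint law and the product of its marginals. It doubles when $U^s$ is replaced by $(U^s,U'^s)$ and $W$ by $(W,W')$. It cannot increase when each of these pairs is then mapped to $\lfloor Z_s\rfloor$. Therefore
\begin{align}
I(W,W';\mathbf Z)&\le\sum_sI(W,W';\lfloor Z_s\rfloor)+\Big[\sum_sH(\lfloor Z_s\rfloor|W,W')-H(\mathbf Z|W,W')\Big]\nonumber\\
&\le2(c_0+1)M\beta+O(n).\label{leak}
\end{align}

\subsubsection{S-DoF Calculation}
Substituting $U^s=U+\Delta^s$ and $U'^s=U'+\Delta'^s$, and using (\ref{dec}), we obtain
\begin{equation}\label{id}
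\sum_s\alpha_sZ_s=\bar Y+\sum_{g=1}^D\theta_g\,(E_g+E'_g+E''_g),
\end{equation}
where
\[
E_g=\sum_s\gamma_{sg}\cdot\Delta^s,\qquad E'_g=\sum_s\gamma'_{sg}\cdot\Delta'^s,\qquad E''_g=\Big(\sum_s\gamma'_{sg}\Big)\cdot U' .
\]
By (c), $H(E_1,\dots,E_D)\le H(S)+Dc_0\beta\le2c_0M\beta$. The same bound holds for $(E'_1,\dots,E'_D)$.

Given $W'$, the $U'_k$ are independent, and adding an independent variable does not decrease entropy. So every subset sum of the $U'_k$ has entropy at most $b$ given $W'$. The coefficients of $E''_g$ lie in $[-M,M]$. Adding $M$ to them and expanding in binary gives
\[
H(E''_g|W')\le b\,\big(1+\lceil\log(2M+1)\rceil\big)\le2\beta .
\]
Let $\mathbf E$ collect all the $E_g,E'_g,E''_g$. We have shown that $H(\mathbf E|W')\le(4c_0+1)M\beta$.

By (\ref{id}), the pair $(\mathbf Z,\mathbf E)$ determines each coordinate of the integer vector $\bar Y$ to within $\sum_s|\alpha_s|$. Thus $H(\bar Y|\mathbf Z,\mathbf E)=O(n)$. Since $W'$ is independent of $(W,\bar Y)$, we get from (\ref{leak}) that
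\begin{align*}
H(\bar Y)-b=I(W;\bar Y|W')&\le I(W;\mathbf Z|W')+H(\mathbf E|W')+O(n)\\
&\le(6c_0+3)M\beta+O(n).
\end{align*}
Finally, $M<4D$, and $\lceil\log(2Q+1)\rceil$ is at most an absolute constant times $\log(D+3)\log\log(D+3)$. The term $M\beta_0$ is bounded in terms of $K$ alone, so it is absorbed in $O(n)$. This proves (\ref{goal}).
\end{IEEEproof}

\begin{rem}
The rational dimension could not replace $D$ in Theorem \ref{main}. For $a_k=k$, the cross ratios have rational dimension one. The numbers $1/p$ for primes $p\le K$ are dissociated, so $D\ge cK/\log K$. Since $\mathrm{lcm}(1,\dots,K)=2^{O(K)}$, (F3) gives $D=O(K)$. The penalty is therefore $K^{-1+o(1)}$.
\end{rem}

Users with the same ratio $a_k$ look alike to both receivers. The next theorem identifies the worst case when the ratios are distinct.

\begin{thm}\label{worst}
If the nonzero numbers $a_k$ take $m\ge2$ distinct values, then $1-\eta\le6/\log m$. For every $K\ge4$, there are distinct positive integers $a_1,\dots,a_K$ with
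\[
1-\eta\ge\frac{c}{\log K\,(\log\log K)^3}.
\]
\end{thm}

\begin{IEEEproof}
Choose $m$ users with distinct ratios and keep the others silent. For the chosen users, let $V_k=X_k$ be Bernoulli with mean $1/m$. Then $H(Y_0|V)=0$. The variable $Z_0$ is a nonnegative integer with mean one, so $H(Z_0)\le2$. Given $Z_0=1$, the output $Y_0$ is uniform on $m$ values. Hence
\[
H(Y_0)\ge(1-1/m)^{m-1}\log m\ge\frac{\log m}{e}.
\]
Theorem \ref{single} gives $1-\eta\le2e/\log m\le6/\log m$.

For the second claim we use integers composed of small primes, as in the sum-product examples of \cite{es}. Let $r=\lceil\log K\rceil$, and let $N$ be the product of the first $r$ primes, so that $\log N=O(r\log r)$. Choose the $a_k$ among the $2^r$ divisors of $N$. Every $Na_i/a_j$ is an integer in $[1,N^2]$, so (F3) gives $D=O(r\log r)$. Then $\Lambda(D)=O(r\log^3r)$, and Theorem \ref{main} applies.
\end{IEEEproof}

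Our last theorem describes gains of finite precision.

\begin{thm}\label{bits}
Let $K\ge2$, and let all $h_k$ and $h_{k,e}$ be integers in $[1,2^B]$. Then
\[
1-\eta\ge\frac{c}{K\min\{K,B\}\log^2K}.
\]
If these gains are independent and uniform and $B\ge4\log K$, then with probability tending to one as $K\to\infty$,
\[
1-\eta\le\frac{c_1\log K}{K\min\{K,B\}}.
\]
\end{thm}

\begin{IEEEproof}
Multiplying a cross ratio by $\prod_kh_kh_{k,e}$ gives a positive integer of size at most $2^{2B(K+1)}$. By (F3), $D=O(BK)$. Also $D\le K^2$, so the first claim follows from Theorem \ref{main}.

For the second claim, put $m=\min\{\lfloor K/2\rfloor,\lfloor B/8\rfloor\}$. Call an index $j>m$ \emph{large} if $h_j$ has a prime factor $p_j>2^{B/2}$. By Mertens' theorem \cite{hw}, this event has probability
\[
\sum_{2^{B/2}<p\le2^B}2^{-B}\lfloor2^B/p\rfloor=\ln2+o(1).
\]
So at least $K/4$ indices are large, with high probability. Call a large $j$ \emph{good} if $p_j$ divides none of the other $2K-1$ gains, and no nontrivial $\{0,\pm1\}$-combination of $a_1,\dots,a_m$ vanishes modulo $p_j$.

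Condition on $h_j$. Each other gain is divisible by $p_j$ with probability at most $1/p_j$. Now fix a combination that involves $a_i$, and fix all gains except $h_i$, with no $h_{k,e}$ divisible by $p_j$. The combination vanishes for only one residue of $h_i$, which has probability at most $2/p_j$. Thus $j$ is large but not good with probability at most
\[
(2K+2\cdot3^m)\,2^{-B/2}=o(1).
\]
By Markov's inequality, at least $K/5$ indices are good, with high probability.

The numbers $a_i/a_j$ with $i\le m$ and $j$ good are distinct and dissociated. Indeed, a nontrivial relation among them reads $\sum_jw_j/a_j=0$, where each $w_j$ is a $\{0,\pm1\}$-combination of $a_1,\dots,a_m$ and some $w_j$ is nontrivial. That term has negative $p_j$-adic valuation, while all the other terms are $p_j$-integral. This is impossible. Hence $D\ge mK/5$. Since $D\le K^2$, Theorem \ref{main} completes the proof.
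\end{IEEEproof}

\section{Conclusion}
For all fixed nonzero real gains, the secrecy penalty of the single-antenna MAC is the reciprocal of the additive dimension $D$ of the cross ratios, up to a factor polylogarithmic in $D$. This gives the order of the penalty in the worst case and for gains of finite precision. The two bounds of Theorem \ref{main} differ by a factor of order $\log^2D\log\log D$. We have not closed this gap, and the theorem does not give the exact S-DoF of any particular rational channel. All limits in $P$ are taken with $K$ and the gains fixed.

\appendix
\subsection{Proof of Lemma \ref{bin}}
1) \textit{Rate Allocation}: The rates $T_k=I(V_k;Y|V_1,\dots,V_{k-1})$ lie in the MAC region of the channel from $V$ to $Y$, and they sum to $I(V;Y)$. Write $T(\sigma)=\sum_{k\in\sigma}T_k$ and $f(\sigma)=I(V_\sigma;Z|V_{\sigma^c})$. The function $f$ is submodular because the $V_k$ are independent.

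Choose a coordinatewise maximal $T'$ subject to $0\le T'\le T$ and $T'(\sigma)\le f(\sigma)$ for all $\sigma$. Let $\tau$ be the union of the sets on which the last constraint is tight. Submodularity gives $T'(\tau)=f(\tau)$. Maximality gives $T'_k=T_k$ for $k\notin\tau$.

2) \textit{Encoding and Decoding}: User $k$ draws an i.i.d.\ codebook for $V_k^n$ of rate $(1-\epsilon)T_k$. Its index $J_k$ consists of the message $W_k$ and a private uniform index of rate $(1-\epsilon)T'_k$. The chosen codeword is passed through the memoryless channel from $V_k$ to $X_k$. By the MAC coding theorem \cite{ek}, the receiver decodes $J=(J_k)_k$ reliably. So does an eavesdropper who is told $W$.

3) \textit{Equivocation Calculation}: Conditioned on the random codebooks,
\[
I(J;Z^n)\le H(J_{\tau^c})+I(J_\tau;Z^n|J_{\tau^c})\le nT(\tau^c)+nf(\tau)=nT'(\mathcal K).
\]
Fano's inequality gives $I(J;Z^n|W)\ge(1-\epsilon)nT'(\mathcal K)-o(n)$. Subtracting,
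\[
I(W;Z^n)\le\epsilon nI(V;Z)+o(n).
\]
The sum rate is $(1-\epsilon)(T(\mathcal K)-T'(\mathcal K))\ge(1-\epsilon)(I(V;Y)-I(V;Z))$. By Markov's inequality, some fixed codebooks have error probability and leakage at most three times their averages. Letting $\epsilon\to0$ completes the proof.

\subsection{Proof of Lemma \ref{coup}}
We double the number of copies $L$ times, while keeping the entropy of a random form bounded. Two known ideas enter. One is to bound a variable by writing it in two ways, as in the work of Katz and Tao \cite{kt} and its entropy versions \cite{tao}. The other is to weaken correlations by revealing a few random observations \cite{mon,rt}. The model for the statement is a fact of linear algebra: an $M\times M$ block matrix has rank $O(M\beta)$ if its blocks lie in a real linear space of matrices of rank at most $\beta$ \cite{fl,fr}. The proof below does not rely on these results.

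1) \textit{Random Forms}: At level $l$ we have a tuple $\Omega=(\Delta^1,\dots,\Delta^{2^l})$. For $q=(q_1,\dots,q_{2^l})\in(\mathbb Z^K)^{2^l}$, write $q\cdot\Omega=\sum_sq_s\cdot\Delta^s$. For an integer $t\ge0$, let $\nu_t$ be the law of $q$ when
\[
q_s=\sum_{\gamma\in\Gamma}\xi_{s\gamma}\,\gamma
\]
and the $\xi_{s\gamma}+t$ are independent Binomial$(2t,\frac12)$ variables. These laws are symmetric, and $\nu_t*\nu_u=\nu_{t+u}$. The law $\nu_t$ at level $l+1$ is the product of two copies of $\nu_t$ at level $l$.

For side information $S$, put
\[
\varphi(t|S)=H(q\cdot\Omega\,|\,S,q),\qquad q\sim\nu_t\text{ independent of }(\Omega,S).
\]
Then $\varphi(0|S)=0$, and refining $S$ does not increase $\varphi$. Moreover,
\begin{equation}\label{mono}
\varphi(u|S)\le2\varphi(t|S)\qquad(0\le u\le t).
\end{equation}
To see this, take independent $q\sim\nu_u$ and $p\sim\nu_{t-u}$. Both $q+p$ and $q-p$ have law $\nu_t$. Their forms add up to $2q\cdot\Omega$, which determines $q\cdot\Omega$.

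Define
\[
t_l=4M^2\,\frac{(L+1)!}{(l+1)!},\qquad\Phi_0=\beta,\qquad
\Phi_{l+1}=\Phi_l\Big(\frac1{1-2^{-(l+2)}}+\frac4{(l+2)^2}\Big).
\]
The infinite product converges, so $\beta\le\Phi_l=O(\beta)$ with an absolute constant. Every coefficient vector drawn below is a function of at most $2M^3t_0=\beta_0$ fair bits. Its entropy is therefore at most $\beta$.

We construct $(\Omega_l,S_l)$ for $0\le l\le L$, jointly distributed with $F$. Each component of $\Omega_l$ will satisfy (a), the variable $S_{l+1}$ will determine $S_l$, and
\begin{equation}\label{inv}
\varphi(t_l|S_l)\le\Phi_l .
\end{equation}
Start with $\Omega_0=\Delta$ and a constant $S_0$. Then (\ref{inv}) holds, because $\|q\|_\infty\le M^2t_0=Q$ on the support of $\nu_{t_0}$.

2) \textit{One Round}: Suppose that level $l<L$ has been built. Write $\Omega=\Omega_l$, $\Phi=\Phi_l$, $J=l+2$ and $t=t_{l+1}$, so that $t_l=Jt$. Let $S$ be any refinement of $S_l$. By (\ref{mono}) and (\ref{inv}), $\varphi(u|S)\le2\Phi$ for all $u\le Jt$. We have the telescoping identity
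\[
\sum_{j=0}^{J-1}2^j\big[2\varphi((j+1)t|S)-\varphi(jt|S)\big]=2^J\varphi(Jt|S)\le2^J\Phi .
\]
The weights add up to $2^J-1$. So we can fix $j\in\{0,\dots,J-1\}$ with
\begin{equation}\label{pick}
2\varphi((j+1)t|S)-\varphi(jt|S)\le\frac{\Phi}{1-2^{-J}} .
\end{equation}

Draw $p\sim\nu_{jt}$ independently of everything so far. Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $(F,S,p,p\cdot\Omega)$. Then $p\cdot\Omega'=p\cdot\Omega$, and $(F,S,p,\Omega')$ has the law of $(F,S,p,\Omega)$. Next draw fresh independent $q,q'\sim\nu_t$, and put
\[
S^+=(S,\ p,\ p\cdot\Omega,\ q',\ q'\cdot\Omega').
\]
The vectors $p$ and $q'$ cost at most $\beta$ each, and the two forms cost at most $2\Phi$ each. Thus
\begin{equation}\label{cost}
H(S^+|S)\le6\Phi .
\end{equation}

Let $H_*$ denote entropy conditioned on $(S,p,q,q')$. Consider $\Xi=q\cdot\Omega+q'\cdot\Omega'$ and the two pairs
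\[
A_1=(q\cdot\Omega,\ q'\cdot\Omega'),\qquad A_2=\big((q+p)\cdot\Omega,\ (q'-p)\cdot\Omega'\big).
\]
Since $p\cdot\Omega=p\cdot\Omega'$, the two entries of either pair add up to $\Xi$. So $\Xi$ is a function of $A_1$ and also of $A_2$, and hence
\[
H_*(\Xi)\le H_*(A_1)+H_*(A_2)-H_*(A_1,A_2).
\]
The triple $(p,q,q')$ is independent of $(S,\Omega)$. It is also independent of $(S,\Omega')$. Therefore
\[
H_*(A_1)\le2\varphi(t|S),\qquad H_*(A_2)\le2\varphi((j+1)t|S).
\]
The chain rule gives
\[
H_*(A_1,A_2)=H_*(p\cdot\Omega)+H_*(q'\cdot\Omega'\,|\,p\cdot\Omega)+H_*(q\cdot\Omega\,|\,p\cdot\Omega,\ q'\cdot\Omega').
\]
The first term is $\varphi(jt|S)$ and the third is $\varphi(t|S^+)$. By the symmetry between $\Omega$ and $\Omega'$, the second term equals $H_*(q\cdot\Omega\,|\,p\cdot\Omega)$, which is at least the third. Combining these bounds with (\ref{pick}), we obtain
\begin{equation}\label{round}
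H_*(\Xi)\le\frac{\Phi}{1-2^{-J}}+2\big[\varphi(t|S)-\varphi(t|S^+)\big].
\end{equation}

3) \textit{Doubling}: Run $J^2$ rounds with the same $(F,\Omega)$. Start from $S=S_l$, and use each $S^+$ as the next $S$. The value $\varphi(t|S)$ starts at no more than $2\Phi$ and stays nonnegative. In some round it therefore drops by at most $2\Phi/J^2$. With the variables of that round, set
\[
\Omega_{l+1}=(\Omega,\Omega'),\qquad S_{l+1}=(S,\ p,\ p\cdot\Omega).
\]
Property (a) is preserved. The pair $(q,q')$ has the law $\nu_t$ of level $l+1$ and is independent of $(\Omega_{l+1},S_{l+1})$. So (\ref{round}) gives (\ref{inv}) at level $l+1$.

By (\ref{cost}),
\begin{equation}\label{sl}
H(S_{l+1}|S_l)\le6(l+2)^2\Phi_l .
\end{equation}
Given $(F,S_{l+1})$, the tuples $\Omega$ and $\Omega'$ are independent and identically distributed. Hence
\begin{equation}\label{hl}
H(\Omega_{l+1}|F,S_{l+1})=2H(\Omega_l|F,S_{l+1})\ge2H(\Omega_l|F,S_l)-12(l+2)^2\Phi_l .
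\end{equation}

4) \textit{Conclusion}: Take $(\Delta^1,\dots,\Delta^M)=\Omega_L$ and $S=S_L$. Dividing (\ref{hl}) by $2^{l+1}$ and summing over $l$ gives
\[
\frac1MH(\Omega_L|F,S)\ge H(\Delta|F)-6\sum_{l<L}2^{-l}(l+2)^2\Phi_l\ge H(\Delta|F)-O(\beta).
\]
This implies (b). Summing (\ref{sl}) gives $H(S)=O(L^3\beta)=O(M\beta)$.

It remains to pass from a random form to a prescribed one. Let $f=(\gamma_1,\dots,\gamma_M)\in\Gamma^M$, and draw $p\sim\nu_{t_L}$, where $t_L=4M^2$. Adding $f$ to $p$ amounts to increasing $M$ of the coefficients $\xi_{s\gamma}$ by one. A unit shift moves the Binomial$(2t_L,\frac12)$ law, in total variation, by its largest atom. That atom is at most $t_L^{-1/2}=1/(2M)$. So the laws of $p+f$ and $p$ are within total variation distance $\frac12$.

Let $\mathcal G$ be the set of coefficient vectors $x$ with $H(x\cdot\Omega_L|S)\le5\Phi_L$. By (\ref{inv}) and Markov's inequality, $\Pr\{p\in\mathcal G\}\ge\frac45$. Hence $\Pr\{p+f\in\mathcal G\}\ge\frac3{10}$. These two probabilities add up to more than one, so some $x$ has both $x\in\mathcal G$ and $x+f\in\mathcal G$. Therefore
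\[
H(f\cdot\Omega_L|S)\le H((x+f)\cdot\Omega_L|S)+H(x\cdot\Omega_L|S)\le10\Phi_L=O(\beta).
\]
This proves (c). All the implied constants are absolute.

\end{document}
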